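# Parameter-free Dynamic Regret under Delays: Sums, Norms, and Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the delayed-feedback guarantee of Qiu, Jacobsen, Esposito, and Zhang (2026) can adapt to gradient norms. Their reduction to movement costs reads only the sum and the number of the gradients arriving in each round. It charges gradient $g_t$ the backlog times $G\|g_t\|$, where $G$ is the Lipschitz constant. We prove that every parameter-free learner with this feedback must pay that charge, even when no nonzero gradient is delayed by more than one round.

One more scalar per round removes the obstacle. We give an efficient algorithm that replaces $G\|g_t\|$ by $\|g_t\|^2$, up to logarithmic factors, and we show that the remaining backlog factor is unavoidable without timestamps. With timestamps, the same algorithm extends the lag bound of van der Hoeven et al. (2022) to dynamic regret. Relative to that bound, missing timestamps cost a worst-case factor $\widetilde\Theta(T^{1/4})$, which drops to $\widetilde\Theta(T^{1/6})$ when the comparator norm is known.

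## 1 Introduction

In online convex optimization (OCO) with delays, the learner acts while some earlier gradients are still missing. Qiu et al. (2026) showed that this backlog can be treated as a time-varying movement cost. They thereby obtained dynamic regret bounds on unbounded domains with no prior knowledge of the comparator's norm or path length.

They also note that the static bound of van der Hoeven et al. (2022) adapts better to gradient norms. The difference can be polynomial. If all gradients shrink by a factor $\delta$ while $G$ stays fixed, the static bound shrinks by $\delta$, but the delay term of the dynamic bound shrinks only by $\sqrt\delta$. The two algorithms also read different information. The static one knows which round produced each gradient, whereas the reduction keeps only sums and counts. We therefore ask:

> *Can parameter-free dynamic regret under delays be second-order in the gradients, and what must the learner observe to achieve this?*

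**Contributions.** The answer depends polynomially on the feedback. Let $M$ be the largest comparator norm, $P_T$ the path length, $m_t$ the set of gradients missing in round $t$, and $\hat t$ the arrival round of $g_t$. Up to logarithmic factors, the leading term of the regret is $\sqrt{(M^2+MP_T)X}$, with $X$ as follows.

| Feedback | $X$ | Upper bound | Lower bound | Example |
|---|---|---|---|---|
| Sum and count | $F=G\sum_t(1+\lvert m_{\hat t}\rvert)\lVert g_t\rVert$ | Qiu et al. | Corollary 3.2 | $T^{1/2}$ |
| Anonymous | $V=\sum_t(1+\lvert m_{\hat t}\rvert)\lVert g_t\rVert^2$ | Corollary 5.1 | Corollary 3.2 | $T^{3/8}$ |
| Timestamped | $\Lambda=\sum_t\lVert g_t\rVert\big(\lVert g_t\rVert+2\sum_{s\in m_t}\lVert g_s\rVert\big)$ | Corollary 5.1 | Theorem 5.2 (static) | $T^{1/4}$ |

The last column gives the optimal regret on one family of instances, described in Section 3. The first row shows that no replacement of the movement-cost subroutine can make the reduction second-order.

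The lower bounds pair an easy instance with a *mirror* instance that has identical feedback and the opposite expected loss. A learner with small regret against the origin cannot lose much on the mirror, so it cannot gain much on the easy instance. For anonymous feedback, this leads to a general principle: the learner pays for the hardest assignment of gradients to rounds that it cannot rule out (Theorem 5.2).

These separations are caused by parameter-freeness. When the comparator's complexity is known, sums alone suffice up to logarithmic factors (Theorem 5.3). Corollary 5.4 gives the exact exponent of the price in between.

### 1.1 Related works

**OCO with movement costs.** The closest work is Qiu et al. (2026). Jacobsen et al. (2026) extend its reduction to strongly adaptive regret on bounded domains, with the same first-order dependence on movement costs. Ryabchenko et al. (2026) give a related reduction under timestamped feedback. Gofer (2014) proved that switching costs obstruct second-order bounds. In our problem movement is free, and the obstruction comes from the feedback.

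**Parameter-free online learning.** Using the guarantee at the origin to limit a learner's gains goes back to Streeter and McMahan (2012). Dynamic bounds weighted by individual comparator norms are due to Jacobsen and Cutkosky (2022). We combine learners by adding their iterates, following Cutkosky (2019). Our base routine turns oscillation into profit at all dyadic scales, an idea related to the upcrossing strategies of Vovk (2011).

**OCO with delayed feedback.** Blocks of repeated random signs are the standard hard instance for delays (see Weinberger and Ordentlich, 2002). Delayed gradient descent needs no timestamps (Quanrud and Khashabi, 2015). Bounds in terms of the lag $\Lambda$ were developed by McMahan and Streeter (2014), Joulani et al. (2016), and Hsieh et al. (2022). Van der Hoeven et al. (2022) made them comparator-adaptive for static regret.

Running parallel copies of a second-order learner, as in Joulani et al. (2013), gives a dependence on the maximum backlog times $\sum_t\|g_t\|^2$. That method needs timestamps to return each gradient to its copy. Aggregated anonymous feedback has also been studied for bandits (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2018).

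## 2 Problem Setting

In round $t\in[T]$ the learner plays $w_t\in\mathbb R^n$ and suffers a convex $G$-Lipschitz loss $f_t(w_t)$. The gradient $g_t=\nabla f_t(w_t)$ arrives at the end of round $\hat t=t+d_t\le T$. Write
$$A_t=\{\tau:\hat\tau=t\},\qquad h_t=\sum_{\tau\in A_t}g_\tau,\qquad m_t=\{\tau<t:\hat\tau\ge t\},\qquad \sigma_{\max}=\max_t|m_t|.$$
The learner knows $T$, $G$, and a number $L\ge G(1+\sigma_{\max})$. At the end of round $t$ it receives one of the following.

- *Sum feedback:* $h_t$ and $|A_t|$. The counts determine $|m_{t+1}|$.
- *Anonymous feedback:* the multiset $\{g_\tau:\tau\in A_t\}$.
- *Timestamped feedback:* the pairs $(\tau,g_\tau)$ for $\tau\in A_t$.

The dynamic regret is $R_T(u_{1:T})=\sum_t(f_t(w_t)-f_t(u_t))$. We set
$$M=\max_t\|u_t\|,\qquad P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|,\qquad B=\sqrt{M^2+MP_T}.$$

**Goal.** For any $\epsilon>0$, Theorem 5.2 of Qiu et al. (2026), applied with parameter $3L$, gives a deterministic learner with
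$$R_T(u_{1:T})=\widetilde O\Bigg((\epsilon+M+P_T)L+\sqrt{(M+P_T)\sum_t\big(\|g_t\|^2+G|m_{\hat t}|\,\|g_t\|\big)\|u_{\hat t}\|}\Bigg).\tag{1}$$
The square root is at most $B\sqrt F$. Their protocol supplies individual gradients, but their algorithm uses only sum feedback. We want to know when $F$ can be replaced by $V$ or $\Lambda$.

**Other notation.** Norms are Euclidean, and $\widetilde O$ hides factors polylogarithmic in $T$ and $1+M/\epsilon$.

The *lifetime* of $g_\tau$ is the interval $[\tau,\hat\tau]$. Exactly $1+|m_t|$ lifetimes contain round $t$. The lag $\Lambda$ is the sum of $\|g_s\|\|g_\tau\|$ over ordered pairs with intersecting lifetimes.

A *clique* is a set of gradients whose lifetimes share a round. For an interval $I$, let
$$Q_I=\max_{\mathcal C}\sum_{C\in\mathcal C}\Big(\sum_{\tau\in C}\|g_\tau\|\Big)^2,$$
where $\mathcal C$ ranges over families of disjoint cliques of gradients that arrive during $I$. Put $Q=Q_{[T]}$, and note that $Q\le\Lambda$.

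## 3 Lower Bounds without Timestamps

Our lower bounds use one-dimensional linear losses chosen in advance, and they apply to randomized learners. Fix integers $\sigma,p\ge1$ and $0<\delta\le G/(2p)$. Set $\ell=p\sigma$ and $N=\lfloor(T-\sigma)/(2\ell)\rfloor$.

The *quiet instance* begins with $\sigma$ zero gradients, which arrive in round $T$. It continues with $N$ *runs*, each made of $\ell$ pairs of rounds. Run $k$ has an independent uniform sign $\xi_k$. Each of its pairs carries the gradients $2\delta\xi_k$ and $-\delta\xi_k$ in an independent uniformly random order, and both arrive at the end of the pair. Any remaining rounds have zero gradient and zero delay.

For $T\ge8\ell$, this instance satisfies
$$\sigma_{\max}=\sigma+1,\qquad F=\Theta(G\sigma\delta T),\qquad V=\Theta(\sigma\delta^2T),\qquad Q=\Lambda=\Theta(\delta^2T).\tag{2}$$
Each sign is revealed after one pair, so following the runs would be profitable. The next theorem shows that a learner without timestamps cannot do so safely.

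**Theorem 3.1.** *Let $M>0$ and let $K\ge1$ be an integer with $8K\ell\le T$. There are*

- *a random mirror instance with gradients bounded by $G$, with $\sigma_{\max}=\sigma+1$, and with $V,\Lambda\le147\ell\delta^2T$, and*
- *a comparator for the quiet instance with $|u_t|=M$ and $P_T\le2M(K-1)$,*

*such that every sum-feedback learner satisfies*
$$\mathbb E R_T^{\rm quiet}(u_{1:T})+\mathbb E R_T^{\rm mirror}(0)\ \ge\ \tfrac14M\delta\sqrt{K\ell T}.$$
*If $p=1$, the same holds for every anonymous-feedback learner.*

The proof is in Appendix A. Choosing $p=\lfloor G/(2\delta)\rfloor$ for sum feedback and $p=1$ for anonymous feedback, and using (2), gives the following.

**Corollary 3.2.** *Suppose a learner guarantees $\mathbb ER_T(0)\le\epsilon L$ on every instance. Under the conditions of Theorem 3.1, with these choices of $p$, its expected regret on the quiet instance is at least*
$$cB_K\sqrt F-\epsilon L\quad\text{under sum feedback},\qquad cB_K\sqrt V-\epsilon L\quad\text{under anonymous feedback}.$$
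*Here $c>0$ is universal, and $B_K=M\sqrt{2K-1}\ge B$.*

For the example in the table, take $G=M=\epsilon=K=1$, $\sigma\asymp T^{1/4}$, $\delta\asymp T^{-1/4}$, and $L=\sigma+2$. Then $\sqrt F$, $\sqrt V$, and $\sqrt\Lambda$ have orders $T^{1/2}$, $T^{3/8}$, and $T^{1/4}$.

**Remark 3.3.** Constant regret at the origin is not needed. If the learner only guarantees $\mathbb ER_T(0)\le B_0(\sqrt\Lambda+L)$, Theorem 3.1 gives expected regret at least
$$\big(\tfrac14M\sqrt K-13B_0\big)\delta\sqrt{\ell T}-B_0L.$$
The obstruction thus begins once $B_K$ exceeds a constant multiple of $B_0$. It is also present on bounded domains, where $B_K$ grows through the path length.

## 4 Improved Adaptivity to Gradient Norms

Without timestamps, an arriving gradient may belong to any earlier decision. The learner can therefore be charged for the full oscillation of its iterates. Qiu et al. (2026) control this charge by moving rarely. We use iterates that earn a profit whenever they oscillate.

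Let $j_0=\lceil\log_2(6T)\rceil$, and define
$$\mathcal R=\{2^jL:j\in\mathbb Z,\ |j|\le j_0\},\qquad J=|\mathcal R|,\qquad\mathcal S=\{\theta\in\mathcal R:\theta\ge L\}.$$

> **Algorithm 1: Probe at scale $\theta\in\mathcal S$**
>
> Initialize $x^r=0$ for each $r\in\mathcal R$ with $r\le\theta$. In each round $t$:
>
> 1. Output $x_t=J^{-1}\sum_{r\le\theta}x_t^r$ and observe $h_t$.
> 2. Let $x_{t+1}^r$ be the projection of $x_t^r-h_t$ onto the centered ball of radius $r$.
> 3. Record the overshoots $e_t^r=(\|x_t^r-h_t\|-r)_+$ and the profit $\pi_t=\sum_{r\le\theta}r\,e_t^r$.

The total profit controls both the probe's loss and the comparator's gain.

**Lemma 4.1.** *Run a fresh probe on an interval $I$, and let $\Pi=\sum_{t\in I}\pi_t$. Then*
$$\sum_{t\in I}\langle g_t,x_t\rangle\le-\frac\Pi J+6J\sqrt{Q_I\Pi}+2L\theta.\tag{3}$$
*For a comparator with largest norm $M_I$ and path length $P_I$ on $I$, and any $r\in\mathcal R$ with $r\le\theta$,*
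$$-\sum_{t\in I}\langle h_t,u_t\rangle\le r(M_I+P_I)+\frac{M_I\Pi}r.\tag{4}$$

The learner can compute $\Pi$, but in general it cannot compute $Q_I$. We call a nonnegative sequence $(v_t)$ a *meter* if $v_t$ is known at the end of round $t$ and $Q_I\le\sum_{t\in I}v_t$ for every interval $I$. With a meter, (3) lets the learner certify a gain, after which it can safely raise its stake.

> **Algorithm 2: Metered probes**
>
> Set $\kappa=75J^3$ and $\beta=\epsilon L/(JT)$. For each $\theta\in\mathcal S$, keep a level $\nu$, initially $0$, and work in epochs. Each epoch starts a fresh probe at scale $\theta$. In each round $t$:
>
> 1. Scale $\theta$ proposes $w_t^\theta=\beta2^\nu x_t/(\kappa\theta^2)$. Play $w_t=\sum_\theta w_t^\theta$, observe $(h_t,v_t)$, and update the probes.
> 2. If an epoch's total profit is at least $8J\kappa\theta^2$, it ends as *won*, and $\nu\gets\nu+1$.
> 3. Otherwise, if its total meter reading is at least $\theta^2$, it ends as *lost*, and $\nu\gets\max\{\nu-1,0\}$.

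**Theorem 4.2.** *For every meter and every comparator sequence, Algorithm 2 guarantees*
$$R_T(u_{1:T})\le\epsilon L+O\Big(J^4\log\big(2T(1+M/\epsilon)\big)\Big)\Bigg((M+P_T)L+\sqrt{(M+P_T)\sum_tv_t\|u_t\|}\Bigg).$$
*Given $(h_t,v_t)$, a round takes $O(n\log^2T)$ time.*

Both proofs are in Appendix B. Our logarithmic factors are larger than those in (1). Adding the iterates of the two algorithms gives the better of the two bounds at an additive cost $O(\epsilon L\log T)$.

## 5 Applications

Proofs for this section are in Appendix C.

### 5.1 Anonymous and Timestamped Feedback

Richer feedback supplies a smaller meter.

**Corollary 5.1.** *(a) Given sum feedback and the scalar $q_t=\sum_{\tau\in A_t}\|g_\tau\|^2$, Algorithm 2 achieves*
$$R_T(u_{1:T})\le\epsilon L+\widetilde O\Bigg((M+P_T)L+\sqrt{(M+P_T)\sum_t(1+|m_{\hat t}|)\|g_t\|^2\|u_{\hat t}\|}\Bigg).$$
*(b) Given timestamped feedback, it achieves*
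$$R_T(u_{1:T})\le\epsilon L+\widetilde O\big((M+P_T)L+B\sqrt\Lambda\big).$$
*Both meters take $O(n)$ time per arriving gradient.*

Part (a) is (1) with $G\|g_t\|$ replaced by $\|g_t\|^2$. It keeps the adaptivity to individual backlogs and comparator norms.

We can also describe the regret for general patterns of delays and norms. A *reassignment* is a permutation $\phi$ of $[T]$ with $\phi(\tau)\le\hat\tau$ for all $\tau$. It moves $g_\tau$ to round $\phi(\tau)$ and keeps its arrival time, so anonymous feedback is unchanged. Let $\overline Q$ be the largest value of $Q$ over all reassignments.

A *profile* is a sequence of norms and delays $(\gamma_t,d_t)$. Its *doubling* replaces round $t$ by two rounds with norms $2\gamma_t$ and $\gamma_t$, in either order, both arriving in round $2\hat t$.

**Theorem 5.2.** *(a) Regret $\epsilon L+\widetilde O((M+P_T)L+B\sqrt X)$ is achievable with $X=Q$ under timestamped feedback, and with $X=\overline Q$ under anonymous feedback.*

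*(b) For every profile and every learner, some instance with that profile forces expected regret at least $M\sqrt{Q/2}$ against a fixed comparator of norm $M$.*

*(c) Fix a doubled profile compatible with $G$ and $L$, and an anonymous-feedback learner that guarantees $\mathbb ER_T(0)\le\epsilon L$. Some instance with that profile forces expected regret at least $M\sqrt{\overline Q}/9-\epsilon L$ against a fixed comparator of norm $M$.*

The meters used in part (a) are computable, but we make no claim about their efficiency.

### 5.2 Sum Feedback with a Comparator Budget

The threshold in Remark 3.3 is sharp up to logarithmic factors.

**Theorem 5.3.** *For every $B_0>0$, there is a learner that reads only $h_t$ and guarantees*
$$R_T(u_{1:T})=O\big(J^3B_0(\sqrt Q+L)\big)\qquad\text{whenever }B\le B_0.$$

This determines the worst-case price of missing timestamps. Let $D\ge1$ and $\bar M=\max\{M,1\}$. Define $\rho(T,D)$ as the infimum of the numbers $\rho$ such that, for all $G$ and $L$, some learner guarantees
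$$R_T(u_{1:T})\le\rho\Big((\bar M+P_T)L+\sqrt{(\bar M^2+\bar MP_T)\Lambda}\Big)\qquad\text{whenever }M\le D.\tag{5}$$
With timestamps, $\rho(T,D)$ is polylogarithmic by Corollary 5.1.

**Corollary 5.4.** *Let $T\ge512$. Under both sum feedback and anonymous feedback,*
$$\rho(T,D)=\widetilde\Theta\big(\min\{D^{1/3}T^{1/6},\ T^{1/4}\}\big),$$
*where factors polylogarithmic in $T$ and $D$ are hidden. Under sum feedback, the lower bound already holds with $\sigma_{\max}=2$.*

## 6 Conclusion

The first-order delay term of Qiu et al. (2026) is optimal for the information their reduction keeps. Squared norms make the bound second-order, timestamps allow a dependence on the lag, and both improvements can be polynomial. Our bounds match only up to logarithmic factors and the additive terms in $L$. We also leave open whether the doubling in Theorem 5.2(c) can be avoided.

## A Omitted Details from Section 3

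**Proof of Theorem 3.1.** Since $T\ge8\ell$ and $\sigma\le\ell$, we have $T/4\le\ell N\le T/2$. The quiet instance has
$$F=3G(\sigma+2)\delta\ell N,\qquad V=5(\sigma+2)\delta^2\ell N,\qquad Q=\Lambda=9\delta^2\ell N,$$
which verifies (2).

*The mirror instance.* Use the same signs, and put $\xi_{N+1}=0$. Draw an independent uniform $\omega\in[p]$. In every run, *mark* the pairs numbered $\omega,\omega+p,\dots,\omega+(\sigma-1)p$. For each $j\in[\sigma]$, change the quiet instance as follows.

- Round $j$ has gradient $2p\delta\xi_1$. It arrives at the end of the $j$th marked pair of run $1$.
- The $j$th marked pair of run $k$ carries $(1-2p)\delta\xi_k$ and $2p\delta\xi_{k+1}$ in random order. The former arrives at the end of this pair. The latter arrives at the end of the $j$th marked pair of run $k+1$, or in round $T$ if $k=N$.

All gradients have magnitude at most $2p\delta\le G$.

*The feedback is identical.* A marked pair of run $k$ delivers $2p\delta\xi_k$ and $(1-2p)\delta\xi_k$. These are two gradients with sum $\delta\xi_k$, as in the quiet instance. For $p=1$ the multisets also agree. Both instances deliver $\sigma$ additional zeros in round $T$. In particular, their backlogs coincide.

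Given the same internal randomness, the learner therefore makes the same decisions on both instances. These decisions are independent of $\omega$ and of the orders within pairs.

*The expected losses are opposite.* Let $\bar w_{k,i}$ be the mean of the two decisions in pair $i$ of run $k$. Averaging over the orders, the expected loss on the quiet instance is
$$\delta\sum_{k,i}\mathbb E[\bar w_{k,i}\xi_k].$$
In the mirror, each pair is marked with probability $1/p$. Given the signs, the expected sum of its gradients is
$$\delta\xi_k+\tfrac1p\cdot2p\delta(\xi_{k+1}-\xi_k)=2\delta\xi_{k+1}-\delta\xi_k.$$
Decisions in run $k$ are independent of $\xi_{k+1}$, and the first $\sigma$ decisions are independent of $\xi_1$. The expected loss on the mirror is thus $-\delta\sum_{k,i}\mathbb E[\bar w_{k,i}\xi_k]$. Hence the sum of the two expected regrets equals the comparator's expected gain on the quiet instance.

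*The comparator.* Split the runs into $K$ consecutive groups, each with at least $\lfloor N/K\rfloor\ge N/(2K)$ runs. On each group, let $u_t\in\{-M,M\}$ oppose the sum of the group's signs. Extend it constantly to the initial and final rounds. By Fact D.1, its expected gain is at least
$$KM\delta\ell\sqrt{N/(4K)}\ge\tfrac14M\delta\sqrt{K\ell T}.$$

*The size of the mirror.* Treat the first $\sigma$ rounds as run $0$. In each run, the gradient magnitudes sum to at most $3\delta\ell+4p\delta\sigma=7\delta\ell$. Over the whole instance they sum to at most $7\delta T$. A nonzero gradient overlaps nonzero gradients only from its own run and the two adjacent runs. Therefore
$$\Lambda\le21\delta\ell\cdot7\delta T=147\ell\delta^2T,\qquad V\le(\sigma+2)\cdot2p\delta\cdot7\delta T\le42\ell\delta^2T.\qquad\blacksquare$$

## B Omitted Details from Section 4

Let $r_0=\min\mathcal R\le L/(6T)$. We will use the immediate bounds
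$$\|h_t\|\le L,\qquad\|x_t\|\le\theta,\qquad e_t^r\le\|h_t\|,\qquad\pi_t\le2\theta\|h_t\|\le2\theta^2.\tag{6}$$

**Proof of Lemma 4.1.** Write $I=[a,b]$. Set $x_t=0$ for $t<a$, and $\pi_t=0$ outside $I$.

*Step 1: projections produce profit.* The update gives
$$\|x_t^r-h_t\|^2\ge\|x_{t+1}^r\|^2+2re_t^r.$$
Expand the square, telescope from $x_a^r=0$, sum over the at most $J$ radii, and divide by $J$. This yields
$$\sum_{t\in I}\langle h_t,x_t\rangle\le\frac12\sum_{t\in I}\|h_t\|^2-\frac\Pi J.\tag{7}$$

*Step 2: oscillation forces profit.* Suppose that $y=\|x_t^r-x_s^r\|\ge4r_0$ for some $a\le s<t\le b$. Choose $r'\in\mathcal R$ with $y/8<r'\le y/4$. Since $y\le2r$, we have $r'<r$. Both $x^r$ and $x^{r'}$ move by $-h_i$ up to their overshoots, so
$$y\le2r'+\sum_{i=s}^{t-1}\big(e_i^r+e_i^{r'}\big).$$
It follows that $\sum_{i=s}^{t-1}\pi_i\ge r'y/2\ge y^2/16$.

Similarly, suppose that $y=\|h_t\|\ge4r_0$. The same choice of $r'$ satisfies $r'\le\theta$ and gives $e_t^{r'}\ge y-2r'\ge y/2$. Hence $\pi_t\ge y^2/16$.

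For $\hat\tau\in I$, define
$$y_\tau=\max\{\|x_\tau-x_{\hat\tau}\|,\ \|h_{\hat\tau}\|\}\le2\theta.$$
If the output moves by a given distance, then some $x^r$ moves at least as far. Thus, whenever $y_\tau\ge y\ge4r_0$, the lifetime of $g_\tau$ contains profit at least $y^2/16$. Lemma D.3 now gives
$$\sum_{\hat\tau\in I}\|g_\tau\|y_\tau\le4r_0GT+\int_{4r_0}^{2\theta}\frac{4\sqrt{Q_I\Pi}}y\,dy\le4r_0GT+4J\sqrt{Q_I\Pi}.\tag{8}$$

*Step 3: the true loss.* Gradients generated in $I$ but arriving after round $b$ contribute at most $G\sigma_{\max}\theta\le L\theta$. The others contribute
$$\sum_{t\in I}\langle h_t,x_t\rangle+\sum_{\hat\tau\in I}\langle g_\tau,x_\tau-x_{\hat\tau}\rangle\le-\frac\Pi J+\frac32\sum_{\hat\tau\in I}\|g_\tau\|y_\tau.$$
Here we used (7) and $\|h_t\|^2\le\sum_{\tau\in A_t}\|g_\tau\|y_\tau$. Inequality (3) follows from (8) and $6r_0GT\le L\theta$.

*Step 4: the comparator.* The vector $-h_t$ differs from $x_{t+1}^r-x_t^r$ by a vector of norm $e_t^r$. Summation by parts gives
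$$\sum_{t\in I}\langle x_{t+1}^r-x_t^r,u_t\rangle\le r(M_I+P_I).$$
Since $\sum_te_t^r\le\Pi/r$, inequality (4) follows. $\blacksquare$

**Proof of Theorem 4.2.** By convexity, it suffices to bound the linear regret. Fix $\theta\in\mathcal S$, and let $\nu_k$ be the level during its $k$th epoch.

*Step 1: one epoch.* An epoch $[a,b]$ did not end before round $b$, so $Q_{[a,b-1]}<\theta^2$. The arrivals in round $b$ have total norm at most $L$. The triangle inequality, applied to the vector of clique totals, gives $\sqrt{Q_{[a,b]}}\le\theta+L\le2\theta$.

Combining (3) with $6J\sqrt{Q_I\Pi}\le\Pi/(2J)+18J^3Q_I$, we obtain
$$\sum_{t=a}^b\langle g_t,x_t\rangle\le\kappa\theta^2-\frac\Pi{2J}.$$
So $w^\theta$ loses at most $\beta2^{\nu_k}$ in any epoch, and gains at least $3\beta2^{\nu_k}$ in a won epoch.

*Step 2: all epochs.* Consider an epoch at level $\nu\ge1$ that is not won, including an unfinished final epoch. Match it to the most recent won epoch at level $\nu-1$. This matching is injective, because after a loss at level $\nu$ the algorithm needs a new such win to return there. At most $T$ epochs have level $0$. Hence
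$$\sum_t\langle g_t,w_t^\theta\rangle\le\beta T-\sum_{k\text{ won}}\beta2^{\nu_k}.\tag{9}$$
Summing over the scales gives $\sum_t\langle g_t,w_t\rangle\le\epsilon L$. This settles the case $M=0$, so assume $M>0$.

*Step 3: the comparator's gain.* Let $\mu_k$ be the smallest comparator norm in epoch $k$, and let $P_k$ be the path length within it. The largest norm is then at most $\mu_k+P_k$. By (6), the epoch's profit is at most $(8J\kappa+2)\theta^2$. With $\kappa'=8J\kappa+4$, inequality (4) at $r=\theta$ gives
$$-\sum_t\langle h_t,u_t\rangle\le\kappa'\theta\Big(P_T+\sum_k\mu_k\Big).\tag{10}$$

Put $U=\sum_tv_t\|u_t\|$ and $\nu^*=\lceil\log_2(1+\kappa'\theta M/\beta)\rceil$. Three kinds of epoch are easy to handle.

- Every lost epoch has meter reading at least $\theta^2$, so $\sum_{k\text{ lost}}\mu_k\le U/\theta^2$.
- An unfinished epoch has $\mu_k\le M$.
- A won epoch with $\nu_k\ge\nu^*$ has $\kappa'\theta\mu_k\le\beta2^{\nu_k}$, which is cancelled by its term in (9).

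For the remaining won epochs, let $\bar\nu_k=\min\{\nu_k,\nu^*\}$. Every finished epoch satisfies
$$\mathbf 1\{k\text{ won},\ \nu_k<\nu^*\}-\mathbf 1\{k\text{ lost}\}\le\bar\nu_{k+1}-\bar\nu_k.$$
Multiply by $\mu_k$ and sum by parts. Since $\bar\nu_1=0$ and $(\mu_k)$ is a subsequence of $(\|u_t\|)$,
$$\sum_{k\text{ won},\ \nu_k<\nu^*}\mu_k\le\frac U{\theta^2}+\nu^*(M+P_T).$$

*Step 4: tuning.* Combine these bounds with (9) for all scales, with (10), and with Lemma D.4. For every $\theta\in\mathcal S$,
$$R_T(u_{1:T})\le\epsilon L+LP_T+\kappa'\Big((\nu^*+1)(M+P_T)\theta+\frac{2U}\theta\Big).$$
Since $\theta\le12LT$, we have $\nu^*=O(\log(2T(1+M/\epsilon)))$.

Let $\theta^*=\max\{L,\sqrt{U/(M+P_T)}\}$. If $\theta^*\le\max\mathcal S$, choosing $\theta\in[\theta^*,2\theta^*]$ proves the bound. Otherwise $\sqrt{(M+P_T)U}\ge MGT$, and the bound follows from $R_T\le\epsilon L+MGT$.

Finally, the algorithm maintains at most $J^2$ vectors, which gives the running time. $\blacksquare$

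## C Omitted Details from Section 5

**Proof of Corollary 5.1.** (a) List a clique as $\tau_1,\tau_2,\dots$ in nonincreasing order of arrival. The lifetimes of $\tau_1,\dots,\tau_i$ all contain $\hat\tau_i$, so $i\le1+|m_{\hat\tau_i}|$. By Cauchy–Schwarz,
$$\Big(\sum_i\|g_{\tau_i}\|\Big)^2\le\Big(\sum_i\frac1i\Big)\sum_ii\|g_{\tau_i}\|^2\le(1+\ln T)\sum_i(1+|m_{\hat\tau_i}|)\|g_{\tau_i}\|^2.$$
Thus $v_t=(1+\ln T)(1+|m_t|)q_t$ is a meter, and Theorem 4.2 applies.

(b) Take
$$v_t=2\sum_{\tau\in A_t}\|g_\tau\|\sum_{s:\,\tau\le\hat s\le t}\|g_s\|.$$
If $s$ and $\tau$ belong to one clique and $\hat s\le\hat\tau$, then $\tau\le\hat s$. Expanding the squares in $Q_I$ therefore shows that this is a meter. Every ordered pair that it counts has intersecting lifetimes, so $\sum_tv_t\le2\Lambda$. The inner sum can be read from prefix sums of the arriving norms. $\blacksquare$

**Proof of Theorem 5.2.** (a) The function $I\mapsto Q_I$ is superadditive over adjacent intervals. With timestamps, $v_t=Q_{[1,t]}-Q_{[1,t-1]}$ is therefore a meter with total $Q$.

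For anonymous feedback, let $\overline Q_I$ be the maximum of $Q_I$ over reassignments. Consider a family $\mathcal C$ of disjoint sets of gradients. Give each $\tau\in C\in\mathcal C$ the deadline $\underline\tau=\min_{s\in C}\hat s$, and put $\underline\tau=\hat\tau$ for all other gradients.

A reassignment turns all these sets into cliques exactly when $\phi(\tau)\le\underline\tau$ for every $\tau$. By scheduling in order of deadlines, such a permutation exists exactly when, for every $t$, at most $t$ deadlines are at most $t$. Subtracting the number of arrivals up to round $t$, this condition becomes
$$\#\{\tau:\underline\tau\le t<\hat\tau\}\le|m_{t+1}|\qquad\text{for all }t.\tag{11}$$

If the members of $\mathcal C$ arrive in $[a,b]$, the left side vanishes unless $a\le t<b$. This has two consequences. First, $\overline Q_{[a,b]}$ is determined by the anonymous feedback through round $b$. Second, feasible families from disjoint intervals have a feasible union, so $\overline Q_I$ is superadditive. Since $\overline Q_I\ge Q_I$, the increments of $\overline Q_{[1,t]}$ form a meter with total $\overline Q$.

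(b) Take a partition into cliques attaining $Q$. Give each clique an independent uniform sign $\xi_C$, and set $g_\tau=\xi_C\gamma_\tau$ for $\tau\in C$. No member of $C$ has arrived when $w_\tau$ is chosen, so the learner's expected loss is zero. By Fact D.1, the better of the comparators $\pm M$ gains at least $M\sqrt{Q/2}$ in expectation. Some choice of signs attains the bound.

(c) Let $\overline Q_0$ be the value for the original profile, attained by a reassignment $\phi$ and a partition $\mathcal C$. Put $z_\tau=\xi_C\gamma_\tau$ for $\tau\in C$, with independent uniform signs.

Let pair $\tau$ carry $2z_\tau$ and $-z_\tau$, both arriving in round $2\hat\tau$. Obtain a mirror instance by moving $2z_\tau$ to pair $\phi(\tau)$ without changing its arrival time. In both instances, order each pair uniformly at random. The two instances have the same anonymous feedback.

Let $\bar w_\tau$ be the mean decision in pair $\tau$. The two expected losses are
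$$\mathbb E\sum_\tau\bar w_\tau z_\tau\qquad\text{and}\qquad\mathbb E\sum_\tau(2\bar w_{\phi(\tau)}-\bar w_\tau)z_\tau.$$
We have $\phi(\tau)\le\hat s$ for every $s$ in the clique of $\tau$, so $\bar w_{\phi(\tau)}$ is independent of $z_\tau$. The two losses are therefore opposite, and the first is at least $-\epsilon L$. By Fact D.1, the expected regret on the first instance is at least $M\sqrt{\overline Q_0/2}-\epsilon L$.

It remains to compare $\overline Q_0$ with the value $\overline Q$ of the doubling. Take a family attaining $\overline Q$, and halve all its deadlines and arrival times. By (11) for the doubling, the intervals $[\underline\tau,\hat\tau)$ cover each $t$ at most $2|m_{t+1}|$ times, where $m_{t+1}$ refers to the original profile. Fact D.2 splits them into two classes, each covering $t$ at most $|m_{t+1}|$ times.

Split each class again into large and small copies, so that no original gradient appears twice in a class. Restricting the sets to one class can only postpone their deadlines. Each of the four resulting families therefore satisfies (11) for the original profile. The triangle inequality gives
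$$\sqrt{\overline Q}\le(2+2+1+1)\sqrt{\overline Q_0}.$$
Since $6\sqrt2<9$, the claim follows. $\blacksquare$

**Proof of Theorem 5.3.** For every $\theta\in\mathcal S$, run one probe from round $1$. Stop it after the first round in which its total profit $\Pi_\theta$ reaches $\theta^2$. Play the sum of $6JB_0x_t/\theta$ over the active probes.

By (6), $\Pi_\theta\le3\theta^2$. By (3), scale $\theta$ therefore has linear loss at most
$$-\frac{6B_0\Pi_\theta}\theta+6JB_0\big(11J\sqrt Q+2L\big).\tag{12}$$
This settles the case $M=0$.

The largest probe never stops, because $\Pi_\theta\le2\theta GT<\theta^2$. Let $\theta^*$ be the smallest scale that never stops. Since $1\le B/M\le\sqrt{2T}$, there is an $r\in\mathcal R$ with
$$\frac{\theta^*M}{2B}<r\le\frac{\theta^*M}B.$$
By (4) and Lemma D.4, the comparator gains at most $3B\theta^*+3B\sqrt Q$.

If $\theta^*=L$, the first term is at most $3B_0L$. Otherwise the probe at scale $\theta^*/2$ has stopped. Its negative term in (12) is then at most $-3B_0\theta^*$, which cancels $3B\theta^*$. Summing (12) over at most $J$ scales completes the proof. $\blacksquare$

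**Proof of Corollary 5.4.** Write $Z$ for the expression multiplying $\rho$ in (5), and put $\rho_0=D^{1/3}T^{1/6}$.

*Upper bound.* It suffices to use sum feedback. Let $\bar K=1+P_T/\bar M$. Since $F\le L\sqrt{T\Lambda}$,
$$B\sqrt F\le(T/\bar K)^{1/4}\sqrt{(\bar M\bar KL)\big(\bar M\sqrt{\bar K\Lambda}\big)}\le(T/\bar K)^{1/4}Z.$$
So (1) with $\epsilon=1$ gives $\rho=\widetilde O(T^{1/4})$.

Now add to its iterates those of Theorem 5.3 with $B_0=\rho_0$. The linear regret of the sum is the regret of either component against $u_{1:T}$ plus the regret of the other against $0$.

If $B\le\rho_0$, assign the comparator to the learner of Theorem 5.3. The total is $\widetilde O(\rho_0Z)$. If $B>\rho_0$, assign it to the learner of (1). In that case $\bar K\ge\rho_0^2/D^2$, so $(T/\bar K)^{1/4}\le\rho_0$, and the total is again $\widetilde O(\rho_0Z)$.

*Lower bound.* Since $\rho(T,D)$ is nondecreasing in $D$, we may assume $D\le T^{1/4}$. Then $\rho_0\ge D$. Apply Theorem 3.1 with
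$$M=D,\qquad K=\lfloor\rho_0^2/D^2\rfloor,\qquad\ell=\lfloor\rho_0^2\rfloor,\qquad\delta=G/(2p).$$
Take $(\sigma,p)=(\ell,1)$ for anonymous feedback and $(\sigma,p)=(1,\ell)$ for sum feedback. In both cases, $L=G(\sigma+2)\le6\delta\ell$. The condition $8K\ell\le T$ holds because $K\ell\le T/\rho_0^2$ and $\rho_0^2\ge8$.

Put $S=\delta\sqrt{\ell T}$. Theorem 3.1 bounds the sum of the two expected regrets from below by $\Omega(\rho_0S)$.

On the quiet instance, the identity $\rho_0^3=D\sqrt T$ gives $DKL\le6S$, and (2) gives $D\sqrt{K\Lambda}=O(S)$. Hence $Z=O(S)$ there. On the mirror with comparator $0$, we also have $Z=L+\sqrt\Lambda=O(S)$. Guarantee (5) therefore forces $\rho=\Omega(\rho_0)$. $\blacksquare$

## D Auxiliary Lemmas

**Fact D.1** (Szarek, 1976). *For independent uniform signs $\xi_i$ and real numbers $a_i$,*
$$\mathbb E\Big|\sum_ia_i\xi_i\Big|\ge\sqrt{\tfrac12\sum_ia_i^2}.$$

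**Fact D.2** (Ghouila-Houri, 1962, applied to interval matrices). *Every finite family of integer intervals can be split into two classes so that, at every point, the numbers of intervals covering it from the two classes differ by at most one.*

**Lemma D.3.** *Let $\pi_t\ge0$ be weights with total $\Pi$, and let $y>0$. Suppose that every gradient in a set $E$ arrives in $I$ and has a lifetime of weight at least $y$. Then*
$$\sum_{\tau\in E}\|g_\tau\|\le\sqrt{Q_I\Pi/y}.$$

*Proof.* Select the lifetime in $E$ that ends first. Remove the clique of all lifetimes containing its endpoint, and repeat. The selected lifetimes are disjoint, so this partitions $E$ into at most $\Pi/y$ cliques. Apply Cauchy–Schwarz to the clique totals. $\blacksquare$

**Lemma D.4.** *Every comparator sequence satisfies*
$$\sum_t\langle h_t-g_t,u_t\rangle\le\min\{LP_T,\ 3B\sqrt Q\}.$$

*Proof.* The left side equals $\sum_\tau\langle g_\tau,u_{\hat\tau}-u_\tau\rangle$. The step from $t$ to $t+1$ is crossed by $|m_{t+1}|$ lifetimes. This gives the first bound, as in Lemma 5.1 of Qiu et al. (2026).

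For the second bound, apply Lemma D.3 with $\pi_t=\|u_{t+1}-u_t\|$ for $t<T$ and $\pi_T=0$:
$$\sum_\tau\|g_\tau\|\,\|u_{\hat\tau}-u_\tau\|\le\int_0^{2M}\sqrt{QP_T/y}\,dy=2\sqrt{2MP_TQ}\le3B\sqrt Q.\qquad\blacksquare$$
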